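\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[boxed]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tol}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\opt}{{(\mathrm{opt})}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Time-Average Stochastic Optimization: The Optimal Convergence Time of Every Instance, up to a Logarithm}
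\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In time-average stochastic optimization, a controller picks a vector from a random, possibly non-convex, subset of $\R^I$ in every slot, and the average of its choices must nearly solve a convex program. The general bound on the convergence time is $O(1/\epsilon^2)$, and each known improvement needs a structural assumption. This paper gives one formula $\tau(\epsilon)$ that determines the optimal convergence time of every instance, above the floor $1/\epsilon$. The formula compares the noise seen by the near-optimal Lagrange multipliers with the deviation that the objective tolerates. Every policy needs $\Omega(\tau(\epsilon))$ slots, even if it knows the distribution and the entire future. A causal drift-plus-penalty algorithm that knows neither needs $O(I^4\tau(\epsilon)\log(I/\epsilon))$ slots, transient phase included. The constants are absolute, and no uniqueness, growth, or smoothness condition is used. With restarts, a single algorithm matches the convergence rate of every clairvoyant policy on every instance, from slot zero, up to a factor $O(I^4\log^2T)$.
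\end{abstract}

\section{Introduction}

Many network control problems are judged by a time average. A scheduler may have only a few discrete options in each slot, and the options change with the channel, yet its average rate vector should maximize a utility and respect a power budget \cite{Neely:SNO}. This paper asks how long the average must run before it is accurate and stays accurate.

Let $\omega(0),\omega(1),\dots$ be independent states drawn from a distribution $\pi$ on a countable set $\Omega$. In slot $t$ a decision $x(t)$ is taken from a nonempty compact set $\X_{\omega(t)}\subseteq\R^I$. These sets are uniformly bounded and need not be convex. The average over $T$ slots from slot $t_0$ is
\[
 \bar x(t_0,T)\triangleq\frac1T\sum_{t=t_0}^{t_0+T-1}x(t).
\]
Following \cite{SN}, this average should approach the optimum $f^\opt$ of
\begin{align}
 \text{Minimize}\quad & f(x) \label{eq:problem}\\
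 \text{Subject to}\quad & g_j(x)\le0,\qquad j\in\{1,\dots,J\}\notag\\
 & x\in\bar\X\triangleq\textstyle\sum_\omega\pi_\omega\conv(\X_\omega),\notag
\end{align}
where $f$ and the $g_j$ are convex and Lipschitz. A policy has \emph{convergence time} $N$ if its expected error is at most $\epsilon$ for every $T\ge N$.

The drift-plus-penalty algorithm has convergence time $O(1/\epsilon^2)$ \cite{Neely:SNO,Neely:Simple}. Supittayapornpong and Neely \cite{SN} improve this by discarding a transient phase. They obtain $O(1/\epsilon)$ when the dual function falls off linearly from its maximizer, and $O(1/\epsilon^{1.5})$ when it falls off quadratically. They assume a unique Lagrange multiplier, suggest that this may be unnecessary, and give no lower bounds. Convergence time $O(\log(1/\epsilon)/\epsilon)$ is known for a single wireless link \cite{Neely:Energy} and for smooth objectives \cite{Neely:FW}. The latter bound is optimal in the worst case among algorithms that do not know $\pi$ \cite{Neely:Converse}.

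Online resource allocation studies a related problem in which the average matters at one known deadline. The general regret bound there is $O(\sqrt T)$ \cite{AD}. Better bounds are known under non-degeneracy \cite{LiYe}, under a dual error bound of any order \cite{Gao}, and for classes of degenerate instances \cite{Zhang}. A deadline lets the controller cancel its accumulated error just before the end, so such bounds need not hold for all $T$ at once.

Each of these results concerns a class of instances. This paper treats each instance separately. It defines a \emph{characteristic time} $\tau(\epsilon)$ by formula \eqref{eq:tau} and proves
\begin{equation}\label{eq:main}
 c\,\tau(\epsilon)\;\le\;T^\ast(\epsilon)\;\le\;C I^4\,\tau(\epsilon)\log(I/\epsilon),\qquad 0<\epsilon\le\tfrac12 .
\end{equation}
Here $T^\ast(\epsilon)$ is the best convergence time that is at least $1/\epsilon$, and $c,C$ are absolute constants once the problem is scaled to unit size. The lower bound (Theorem~\ref{thm:lower}) holds for policies that know $\pi$ and all future states. The upper bound (Theorem~\ref{thm:upper}) is attained by a causal algorithm that does not know $\pi$. Theorem~\ref{thm:restart} gives a version that needs no target accuracy and discards no slots. The exponents $1$, $1.5$, and $2$ above are special values of the formula. The formula also shows that growth of the dual function does not by itself determine the convergence time.

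Several ingredients come from earlier work. The lower bound weighs noise against the cost of correcting it, as in the energy--delay converse of Berry and Gallager \cite{BG}. Running a queue around a stored multiplier is due to \cite{HN}, and learning that multiplier from the empirical dual function appears in \cite{HLH}. Exponential Lyapunov functions are used for network control in \cite{Neely:Tradeoff}, and hyperbolic cosines in a basis adapted to the distribution are used for vector balancing in \cite{BJSS}. Geometric restarts are taken from \cite{SN}. The new elements are the formula, its dimension-free converse, and a controller whose coordinates are fitted jointly to the near-optimal multipliers and to the objective.

Section~\ref{sec:setup} defines $\tau(\epsilon)$. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:alg} constructs the algorithm and analyzes its transient and steady state phases. Section~\ref{sec:restart} adds restarts, and Section~\ref{sec:examples} evaluates the formula.

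\section{Time-Average Stochastic Optimization}\label{sec:setup}

A \emph{policy} is any sequence of random vectors $x(t)\in\X_{\omega(t)}$. It may be randomized, and it may depend on $\pi$ and on future states. Every policy has $\E[\bar x(t_0,T)]\in\bar\X$. The norm $\norm\cdot$ is Euclidean, and $\B$ is its closed unit ball.

\subsection{Penalized formulation}

The constraints are first moved into the objective. Suppose that \eqref{eq:problem} is feasible and has a multiplier $\nu\ge0$, so that $f+\nu^\top g\ge f^\opt$ on $\bar\X$. The Slater condition of \cite{SN} guarantees this. Suppose also that the controller knows a number $M\ge1+\norm\nu_1$. Put
\[
 F\triangleq f+M\max_j\,[g_j]_+ ,
\]
with $F=f$ if there are no constraints. The minimum $F^\opt$ of $F$ over $\bar\X$ equals $f^\opt$. Define
\[
 \err(t_0,T)\triangleq\E\big[F(\bar x(t_0,T))\big]-F^\opt .
\]
Let $a=\E[f(\bar x)]-f^\opt$ and $b=\E[\max_j[g_j(\bar x)]_+]$. Jensen's inequality gives $a+(M-1)b\ge0$. Hence
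\[
 \max\{a,b\}\le\err\le(M+1)\max\{a,b\}.
\]
So $\err$ measures the objective gap and the constraint violation together. The expectation is outside the functions, as in the theorems of \cite{SN}. Violation is measured by $\E[g_j]_+$, which is stricter than the measure $\E[g_j]$ used there. All bounds below refer to $\err$.

A Lipschitz convex function on a convex set extends to $\R^I$ with the same Lipschitz constant. After a change of units, the following therefore loses no generality. It is the only standing assumption.

\begin{assumption}\label{ass:unit}
Every $\X_\omega$ lies in $\B$. The function $F$ is convex and $1$-Lipschitz on $\Y\triangleq2\B$.
\end{assumption}

Let $T^\ast(\epsilon)$ be the least integer $N\ge1/\epsilon$ for which some policy and some $t_0$ satisfy $\err(t_0,T)\le\epsilon$ for all $T\ge N$.

\subsection{Dual function}

With an auxiliary vector $y$, the dual functions are
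\[
 d_\omega(\lambda)\triangleq\min_{x\in\X_\omega,\,y\in\Y}\big[F(y)+\lambda^\top(x-y)\big],\qquad
 d(\lambda)\triangleq\sum_\omega\pi_\omega d_\omega(\lambda).
\]
They are concave and $3$-Lipschitz. Fix a minimizer $x^\ast$ of $F$ over the compact convex set $\bar\X$. It is interior to $\Y$, so it minimizes $\lambda^{\ast\top}x$ over $\bar\X$ for some $\lambda^\ast\in\partial F(x^\ast)$. Thus $\max d=d(\lambda^\ast)=F^\opt$. Neither $x^\ast$ nor $\lambda^\ast$ need be unique. Define three nonnegative gaps:
\begin{align*}
 D(\lambda)&\triangleq F^\opt-d(\lambda),\\
 \psi_\omega(x,\lambda)&\triangleq\lambda^\top x-\min_{x'\in\X_\omega}\lambda^\top x', && x\in\conv(\X_\omega),\\
 \phi(y,\lambda)&\triangleq F(y)-\lambda^\top y-\min_{y'\in\Y}\big[F(y')-\lambda^\top y'\big], && y\in\Y .
\end{align*}
The function $\phi$ is convex in $y$ and does not depend on $\pi$. The definitions give
\begin{align}
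 F(y)+\lambda^\top(x-y)&=d_\omega(\lambda)+\psi_\omega(x,\lambda)+\phi(y,\lambda),\label{eq:gap}\\
 \phi(y,\lambda)-\phi(y',\lambda)&=F(y)-F(y')-\lambda^\top(y-y'),\label{eq:affine}\\
 \phi(x^\ast,\lambda)&\le D(\lambda).\label{eq:star}
\end{align}
Put $x=x(t)$ and $y=\bar x(t_0,T)$ in \eqref{eq:gap}, average over $t$, and take expectations. For every policy and every fixed $\lambda$,
\begin{equation}\label{eq:err}
 \err(t_0,T)+D(\lambda)=\E\big[\phi(\bar x(t_0,T),\lambda)\big]+\frac1T\sum_{t=t_0}^{t_0+T-1}\E\big[\psi_{\omega(t)}(x(t),\lambda)\big].
\end{equation}

\subsection{Characteristic time}

For $\epsilon\in(0,1]$, define the set of \emph{near-optimal multipliers} and the \emph{tolerance set} by
\[
 \A_\epsilon\triangleq\{\lambda:D(\lambda)\le\epsilon\},\qquad
 \Tol_\epsilon\triangleq\{y\in\Y:\phi(y,\lambda)\le2\epsilon\text{ for all }\lambda\in\A_\epsilon\}.
\]
Both are closed and convex. The tolerance set consists of the points at which every near-optimal multiplier is an approximate subgradient of $F$. It is thin across a kink of $F$ and wide where $F$ is nearly affine. Its width in direction $h$, and the noise between two multipliers, are
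\[
 w_\epsilon(h)\triangleq\max_{y,y'\in\Tol_\epsilon}h^\top(y-y'),\qquad
 m(\lambda,\lambda')\triangleq\sum_\omega\pi_\omega\big[d_\omega(\lambda)-d_\omega(\lambda')\big]^2 .
\]
The \emph{characteristic time} is
\begin{equation}\label{eq:tau}
 \boxed{\;\tau(\epsilon)\triangleq\frac1\epsilon\left[1+\sup_{\lambda,\lambda'\in\A_\epsilon,\ \lambda\ne\lambda'}\frac{m(\lambda,\lambda')}{w_\epsilon(\lambda-\lambda')}\right].\;}
\end{equation}
The next two lemmas hold for every distribution on $\Omega$, and they are later applied to empirical ones.

\begin{lemma}\label{lem:basic}
Let $\epsilon\in(0,1]$.
\begin{enumerate}
\item[(a)] $\lambda^\ast+\frac\epsilon3\B\subseteq\A_\epsilon\subseteq2\B$ and $x^\ast+\frac\epsilon3\B\subseteq\Tol_\epsilon$.
\item[(b)] $w_\epsilon(h)\ge\frac23\epsilon\norm h$ for all $h$, and $w_\epsilon(\lambda-\lambda')\le4\epsilon$ for all $\lambda,\lambda'\in\A_\epsilon$.
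\item[(c)] $1/\epsilon\le\tau(\epsilon)\le55/\epsilon^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first inclusion holds because $D$ is $3$-Lipschitz. Testing $y'=x^\ast+\lambda/\norm\lambda$ gives $\phi(x^\ast,\lambda)\ge\norm\lambda-1$, so \eqref{eq:star} gives $\A_\epsilon\subseteq2\B$. For $\lambda\in\A_\epsilon$, the function $\phi(\cdot,\lambda)$ is then $3$-Lipschitz, and it is at most $\epsilon$ at $x^\ast$. This proves (a) and the first part of (b). By \eqref{eq:affine},
\[
 (\lambda-\lambda')^\top(y-y')=\phi(y,\lambda')+\phi(y',\lambda)-\phi(y,\lambda)-\phi(y',\lambda'),
\]
which gives the second part of (b). For $h=\lambda-\lambda'$ we have $m\le9\norm h^2$ and $\norm h\le4$. The ratio in \eqref{eq:tau} is therefore at most $54/\epsilon$.
\end{IEEEproof}

\begin{lemma}\label{lem:scale}
Let $\epsilon,\eta\in(0,1]$ and $K\ge1$. Let hats denote quantities formed from a second distribution.
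\begin{enumerate}
\item[(a)] If $\phi(y,\cdot)\le4\epsilon$ on $\A_\epsilon$, then $\phi(y,\lambda)\le\max\{4\epsilon,5D(\lambda)\}$ for all $\lambda\in\R^I$.
\item[(b)] If $\phi\le K\epsilon$ on $\hat\Tol_\eta\times\A_\epsilon$, then $\hat w_\eta\le Kw_\epsilon$.
\item[(c)] $\tau(\epsilon/K)\le2K^2\tau(\epsilon)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) The function $\ell(\lambda)=\phi(y,\lambda)-\phi(x^\ast,\lambda)$ is affine by \eqref{eq:affine}. It is at most $4\epsilon$ on $\A_\epsilon$, and $\ell(\lambda^\ast)\ge0$. Suppose $D(\lambda)=k\epsilon$ with $k>1$. Then $\mu=\lambda^\ast+(\lambda-\lambda^\ast)/k$ lies in $\A_\epsilon$, so $\ell(\lambda)\le k\ell(\mu)\le4D(\lambda)$. Now add \eqref{eq:star}.

(b) For $y\in\hat\Tol_\eta$, convexity and \eqref{eq:star} show that $x^\ast+(y-x^\ast)/K\in\Tol_\epsilon$.

(c) Since $\A_{\epsilon/K}\subseteq\A_\epsilon$, part (b) with equal distributions gives $w_\epsilon\le2Kw_{\epsilon/K}$. Substitute this in \eqref{eq:tau}.
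\end{IEEEproof}

\section{Lower Bound on the Convergence Time}\label{sec:lower}

An accurate policy has to keep its average within a few widths of $x^\ast$ in every direction.

\begin{lemma}\label{lem:confine}
Let $\epsilon\in(0,1]$. If a policy has $\err(t_0,T)\le\epsilon$, then $\E|h^\top(\bar x(t_0,T)-x^\ast)|\le3w_\epsilon(h)$ for every $h$.
\end{lemma}
\begin{IEEEproof}
Let $w^+=\max_{y\in\Tol_\epsilon}h^\top(y-x^\ast)\ge0$ and fix $u>w^+$. We claim that some $\mu\in\A_\epsilon$ satisfies
\begin{equation}\label{eq:linear}
 [h^\top(y-x^\ast)]_+\le u\,[1+\phi(y,\mu)/\epsilon]\qquad\text{for all }y\in\Y.
\end{equation}
Only points of the compact convex set $\Y_u=\{y\in\Y:h^\top(y-x^\ast)\ge u\}$ need checking, so assume that this set is nonempty. Let $\ell(y,\mu)=\phi(y,\mu)-\phi(x^\ast,\mu)$, which is continuous, convex in $y$, and affine in $\mu$. No point of $\Y_u$ lies in $\Tol_\epsilon$. By \eqref{eq:star}, each $y\in\Y_u$ therefore has $\max_{\mu\in\A_\epsilon}\ell(y,\mu)\ge\epsilon$. The minimax theorem for convex--concave functions on compact convex sets \cite{Sion} gives one $\mu\in\A_\epsilon$ with $\ell(\cdot,\mu)\ge\epsilon$ on all of $\Y_u$.

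If $h^\top(y-x^\ast)=ku$ with $k\ge1$, then $y'=x^\ast+(y-x^\ast)/k$ lies in $\Y_u$. Since $\ell(x^\ast,\mu)=0$, convexity gives $k\epsilon\le k\ell(y',\mu)\le\ell(y,\mu)\le\phi(y,\mu)$. This proves \eqref{eq:linear}.

Identity \eqref{eq:err} gives $\E[\phi(\bar x,\mu)]\le2\epsilon$. Letting $u\downarrow w^+$ yields $\E[h^\top(\bar x-x^\ast)]_+\le3w^+$. Adding the same bound for $-h$ completes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Let $\epsilon\in(0,1]$ and let $N\ge1/\epsilon$ be an integer. Suppose that some policy and some $t_0$ satisfy $\err(t_0,T)\le\epsilon$ for all $T\in\{N,\dots,2N\}$. Then
\[
 N\ge\tau(\epsilon)/C_1,\qquad C_1\triangleq40000 .
\]
\end{theorem}
\begin{IEEEproof}
Shift time so that $t_0=0$. Fix distinct $\lambda,\lambda'\in\A_\epsilon$. Write $h=\lambda-\lambda'$, $w=w_\epsilon(h)$, and $m=m(\lambda,\lambda')$. It is enough to prove $m\le25600\,\epsilon Nw$.

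The variables $\xi(t)=d_{\omega(t)}(\lambda)-d_{\omega(t)}(\lambda')$ are i.i.d. They satisfy $|\E\xi|\le\epsilon$ and $|\xi|\le b\triangleq3\norm h\le12$. Subtracting two copies of \eqref{eq:gap} with $y=x^\ast$ gives
\[
 h^\top(x(t)-x^\ast)=\xi(t)+G_t(\lambda)-G_t(\lambda'),\qquad
 G_t(\mu)\triangleq\psi_{\omega(t)}(x(t),\mu)+\phi(x^\ast,\mu)\ge0 .
\]
By \eqref{eq:star} and \eqref{eq:err} with $T=2N$, we have $\sum_{t<2N}\E[G_t(\lambda)+G_t(\lambda')]\le12\epsilon N$.

Let $1\le n\le N$. The slots $N,\dots,2N-1$ contain at least $N/(2n)$ disjoint blocks of $n$ consecutive slots. On one of them, $\sum\E[G_t(\lambda)+G_t(\lambda')]\le24\epsilon n$. The sum of $h^\top(x(t)-x^\ast)$ over this block is a difference of two terms $T h^\top(\bar x(0,T)-x^\ast)$ with $N\le T\le2N$. By Lemma~\ref{lem:confine}, its mean absolute value is at most $12wN$. So the centered sum $S=\sum(\xi(t)-\E\xi)$ over the block satisfies
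\begin{equation}\label{eq:block}
 \E|S|\le12wN+25\epsilon n .
\end{equation}

Let $\sigma^2$ be the variance of $\xi$. If $n\sigma^2\ge4b^2$, then $\E S^4\le3n^2\sigma^4+4b^2n\sigma^2\le4n^2\sigma^4$. H\"older's inequality then gives
\begin{equation}\label{eq:anti}
 \E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sigma\sqrt n/2 .
\end{equation}

If $m<2000\epsilon b$, then Lemma~\ref{lem:basic}(b) gives $m\le9000w\le9000\epsilon Nw$, and we are done. Otherwise $\sigma^2\ge m-\epsilon b\ge m/2\ge1000\epsilon b$. As $\sigma\le b$, this also gives $\sigma\ge1000\epsilon$. Put
\[
 n_0=\sigma^2/(200\epsilon)^2\ge25,\qquad n=\min\{N,\lfloor n_0\rfloor\}.
\]
Both $N\sigma^2\ge1000b$ and $\lfloor n_0\rfloor\sigma^2\ge25b^2/2$ exceed $4b^2$, so \eqref{eq:anti} applies. Since $\epsilon n\le\sigma\sqrt n/200$, inequalities \eqref{eq:block} and \eqref{eq:anti} give
\[
 12wN\ge\tfrac38\sigma\sqrt n .
\]
If $n=N$, then $w\le4\epsilon$ makes the left side at most $48\epsilon n\le0.24\,\sigma\sqrt n$, which is impossible. Hence $n=\lfloor n_0\rfloor$ and $\sqrt n\ge\sigma/(400\epsilon)$. It follows that $m\le2\sigma^2\le25600\,\epsilon Nw$.
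\end{IEEEproof}

Theorem~\ref{thm:lower} gives the left side of \eqref{eq:main}. Its proof never uses causality.

\section{Rescaled Drift-Plus-Penalty Algorithm}\label{sec:alg}

\subsection{Construction}

The algorithm has one integer parameter $N\ge2$. In the transient phase, slots $0,\dots,N-1$, it acts arbitrarily and records the states. From here on, hats denote quantities formed from the empirical distribution of these $N$ states. Put
\[
 H_N\triangleq\frac N{C_0I^4\log N},\qquad C_0\triangleq\max\{3\cdot10^6,\,100C_2\},\qquad R\triangleq32I^{3/2},
\]
where $C_2$ is the absolute constant of Lemma~\ref{lem:conc}. No attempt is made to optimize constants. At slot $N$ the algorithm carries out the following \emph{design step}.

\begin{enumerate}
\item It takes the smallest $\eta\in\{4^{-1},4^{-2},\dots\}$ with $\hat\tau(\eta)\le H_N$. Every such $\eta$ is at least $1/H_N$. If there is none, the design \emph{fails} and the decisions remain arbitrary.
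\item It takes points $\lambda_0,y_0$ and origin-centered ellipsoids $\Ell,\U$ with
\begin{equation}\label{eq:john}
 \lambda_0+\Ell\subseteq\hat\A_\eta\subseteq\lambda_0+I\Ell,\qquad y_0+\U\subseteq\hat\Tol_\eta\subseteq y_0+I\U .
\end{equation}
John's theorem \cite{John} provides such inclusions for every compact convex subset of $\R^I$ with nonempty interior.
\item It takes a basis $e_1,\dots,e_I$ and numbers $r_i>0$ with
\[
 \Ell=\Big\{\sum_iz_ie_i:\norm z\le1\Big\},\qquad \U=\Big\{u:\sum_i(e_i^\top u/r_i)^2\le1\Big\}.
\]
To find them, write $\Ell=P\B$ and $\U=Q\B$. Take a singular value decomposition $P^\top Q=O_1\operatorname{diag}(r)O_2^\top$, and let the $e_i$ be the columns of $PO_1$.
\item It sets $\theta_i\triangleq1/(40IRH_Nr_i)$.
\end{enumerate}

The steady state phase is Algorithm~\ref{alg:main}. All ties are broken by fixed rules.

\begin{algorithm}
\DontPrintSemicolon
Set $Z(N)=0$.\;
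\For{$t=N,N+1,\dots$}{
 $q_i(t)=\theta_ie_i^\top Z(t)$ for $i=1,\dots,I$\;
 $V(t)=\frac1R\sum_i\theta_i\cosh q_i(t)$\;
 $\lambda(t)=\lambda_0+\frac1{V(t)}\sum_i\theta_i\sinh(q_i(t))\,e_i$\;
 Observe $\omega(t)$ and choose $x(t)\in\argmin_{x\in\X_{\omega(t)}}\lambda(t)^\top x$\;
 Choose $\tilde y(t)\in\argmin_{y\in\Y}[F(y)-\lambda(t)^\top y]$\;
 $y(t)=0.9\,\tilde y(t)+0.1\,y_0$\;
 $Z(t+1)=Z(t)+x(t)-y(t)$\;
}
\caption{Steady state phase of the rescaled drift-plus-penalty algorithm.}\label{alg:main}
\end{algorithm}

This is a drift-plus-penalty rule for the Lyapunov function
\[
 L(t)\triangleq\sum_i\cosh q_i(t),
\]
with a penalty weight $V(t)$ that grows with the backlog. Each slot needs one linear minimization over the decision set and one convex minimization over $\Y$, as in \cite{SN}. Mixing in $y_0$ reserves room inside the tolerance set, and this room absorbs the backlog.

\subsection{Transient phase}

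The empirical dual function is compared with the true one through the following bound. Its proof is in the Appendix.

\begin{lemma}\label{lem:conc}
There is an absolute constant $C_2$ such that, with $\gamma_N\triangleq C_2I\log(N)/N$, the following event $\G_N$ has probability at least $1-N^{-2}$. For all $\lambda,\lambda'\in2\B$, with $m$ and $\hat m$ evaluated at $(\lambda,\lambda')$,
\begin{align}
 \big|[\hat d(\lambda)-\hat d(\lambda')]-[d(\lambda)-d(\lambda')]\big|&\le\sqrt{\gamma_N\min\{m,\hat m\}}+\gamma_N,\label{eq:c1}\\
 \max\{m,\hat m\}&\le4\min\{m,\hat m\}+\gamma_N\norm{\lambda-\lambda'}.\label{eq:c2}
\end{align}
\end{lemma}

The choice of $C_0$ gives $\gamma_NH_N\le1/100$. The next lemma shows that a small characteristic time can be recognized from data.

\begin{lemma}\label{lem:compare}
Suppose $\G_N$ holds, $\eta\in(0,\frac12]$, and $\hat\tau(\eta)\le H_N$. Then
\begin{gather}
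 \A_{\eta/2}\subseteq\hat\A_\eta\subseteq\A_{2\eta},\label{eq:nest}\\
 m(\lambda,\lambda')\le5\eta\,\hat\tau(\eta)\,\hat w_\eta(\lambda-\lambda')\quad\text{for all }\lambda,\lambda'\in\hat\A_\eta,\label{eq:noise}\\
 \tau(\eta/2)\le42\,\hat\tau(\eta).\label{eq:tautau}
\end{gather}
The lemma also holds with the true and empirical distributions exchanged.
\end{lemma}
\begin{IEEEproof}
Write $\hat\tau=\hat\tau(\eta)$, so that $\eta\hat\tau\ge1$ and $\gamma_N\le\eta/100$. Pairs in $\hat\A_\eta$ have $\hat m\le\eta\hat\tau\hat w_\eta\le4\eta^2\hat\tau$. For them, the right side of \eqref{eq:c1} is at most $\eta/5+\eta/100\le\eta/4$. If $\hat\lambda$ maximizes $\hat d$, then
\begin{equation}\label{eq:close}
 |d(\hat\lambda)-d(\lambda)-\hat D(\lambda)|\le\eta/4\qquad\text{for all }\lambda\in\hat\A_\eta .
\end{equation}
Thus $d(\lambda)\le d(\hat\lambda)-3\eta/4$ wherever $\hat D(\lambda)=\eta$. Concavity along rays from $\hat\lambda$ extends this to every $\lambda\notin\hat\A_\eta$, which proves the first inclusion. In particular $\lambda^\ast\in\hat\A_\eta$, so \eqref{eq:close} gives $D(\hat\lambda)\le\eta/4$. A second use of \eqref{eq:close} gives $D\le3\eta/2$ on $\hat\A_\eta$. This proves \eqref{eq:nest}.

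Lemma~\ref{lem:basic}(b) gives $\gamma_N\norm h\le\hat w_\eta(h)$. So \eqref{eq:c2} yields $m\le(4\eta\hat\tau+1)\hat w_\eta$, and \eqref{eq:noise} follows. By \eqref{eq:nest}, $\phi\le2\eta$ on $\hat\Tol_\eta\times\A_{\eta/2}$. Lemma~\ref{lem:scale}(b) then gives $\hat w_\eta\le4w_{\eta/2}$, and
\[
 \tau(\eta/2)\le\frac2\eta\,(1+20\eta\hat\tau)\le42\hat\tau .
\]
The argument uses only \eqref{eq:c1} and \eqref{eq:c2} to relate the two distributions, and these are symmetric.
\end{IEEEproof}

The accuracy that $N$ slots will deliver is
\begin{equation}\label{eq:epsN}
 \epsilon(N)\triangleq\inf\{\epsilon\in(0,\tfrac12]:\tau(\epsilon)\le H_N/C_1\}.
\end{equation}
If this set is empty, put $\epsilon(N)=2$, which bounds the error of every policy. Otherwise $\epsilon(N)\ge1/H_N\ge10^6/N$.

\begin{lemma}\label{lem:design}
Suppose $\G_N$ holds. If $\epsilon(N)<2$, the design succeeds with $\eta\le\epsilon(N)/10$. Whenever the design succeeds, \eqref{eq:nest} holds, and for all $y\in\hat\Tol_\eta$, all $\lambda,z\in\R^I$, and all $i$,
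\begin{gather}
 \phi(y,\lambda)\le\max\{2\eta,5D(\lambda)\},\label{eq:d1}\\
 D\Big(\lambda_0+\sum_iz_ie_i\Big)\ge\frac{8\eta}R\norm z_1-\frac\eta2,\label{eq:d2}\\
 R\theta_i\norm{e_i}\le\frac1{12},\qquad R\theta_i\,m(\lambda_0\pm e_i,\lambda_0)\le\frac\eta4,\label{eq:d3}\\
 N^{-2}\le r_i\le\eta,\qquad \eta\theta_i\le1 .\label{eq:d4}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Let $\epsilon$ belong to the set in \eqref{eq:epsN}. The exchanged form of Lemma~\ref{lem:compare} gives $\hat\tau(\epsilon/2)\le42\tau(\epsilon)$. By Lemma~\ref{lem:scale}(c), the power of $4$ in $(\epsilon/40,\epsilon/10]$ has $\hat\tau\le800\cdot42\,\tau(\epsilon)\le H_N$. This proves the first claim.

Now let the design succeed, so that Lemma~\ref{lem:compare} applies. Inequality \eqref{eq:d1} follows from \eqref{eq:nest} and Lemma~\ref{lem:scale}(a) at level $\eta/2$.

For \eqref{eq:d2}, let $\lambda=\lambda_0+\sum_iz_ie_i$ and $k=1+2D(\lambda)/\eta$. Both $\lambda^\ast$ and $\mu=\lambda^\ast+(\lambda-\lambda^\ast)/k$ lie in $\A_{\eta/2}\subseteq\lambda_0+I\Ell$. Hence
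\[
 \lambda-\lambda_0=k(\mu-\lambda_0)-(k-1)(\lambda^\ast-\lambda_0)\in2kI\Ell .
\]
So $\norm z_1\le2kI^{3/2}=kR/16$, which is \eqref{eq:d2}.

By \eqref{eq:john}, $\lambda_0\pm e_i\in\hat\A_\eta$ and $2r_i\le\hat w_\eta(e_i)\le2Ir_i$. Lemma~\ref{lem:basic}(b) and \eqref{eq:noise} give
\[
 \norm{e_i}\le3Ir_i/\eta\le3IH_Nr_i,\qquad m(\lambda_0\pm e_i,\lambda_0)\le10\eta IH_Nr_i .
\]
These imply \eqref{eq:d3}. Next, $4r_i\le\hat w_\eta(2e_i)\le4\eta$. The ellipsoid $I\Ell$ contains a ball of radius $\eta/3$, and by symmetry it contains $\frac\eta3\B$. Since $e_i$ is on the boundary of $\Ell$, we get $\norm{e_i}\ge\eta/(3I)$. Therefore $r_i\ge(\eta/3I)^2\ge(3IH_N)^{-2}\ge N^{-2}$ and $\eta\theta_i\le3I\theta_i\norm{e_i}\le1$.
\end{IEEEproof}

\subsection{Convergence time in a steady state}

In Lemmas~\ref{lem:drift} and~\ref{lem:queue}, the first $N$ states are fixed, $\G_N$ holds, and the design has succeeded. Expectations are over the later states. Put
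\[
 v(t)\triangleq x(t)-y(t),\qquad p(t)\triangleq0.9F(\tilde y(t))+0.1F(y_0),\qquad V_0\triangleq\frac1R\sum_i\theta_i\le V(t).
\]
By \eqref{eq:gap}, for every $\lambda$,
\begin{align}
 \Gamma_t(\lambda)&\triangleq p(t)+\lambda^\top v(t)-d_{\omega(t)}(\lambda)\notag\\
 &=\psi_{\omega(t)}(x(t),\lambda)+0.9\,\phi(\tilde y(t),\lambda)+0.1\,\phi(y_0,\lambda)\ge0 .\label{eq:Gamma}
\end{align}
Call $c(t)\triangleq\Gamma_t(\lambda_0)$ the \emph{reduced cost} of slot $t$. A strong correction in one coordinate can add noise to the others. The next proof shows that the reduced cost bounds this added noise, and that the drift pays for both.

\begin{lemma}\label{lem:drift}
Let $\bar c(t)=\E[c(t)\mid Z(t)]$. For every $t\ge N$,
\[
 \E[L(t+1)-L(t)\mid Z(t)]\le4\eta V_0-V(t)\big[\eta+\bar c(t)/2\big].
\]
\end{lemma}
\begin{IEEEproof}
Drop the argument $t$ where it is clear, and let $v_i=e_i^\top v$. Then $|v_i|\le3\norm{e_i}$, so \eqref{eq:d3} gives $|\theta_iv_i|\le1/2$. For $|b|\le1/2$, Taylor's theorem gives $\cosh(a+b)\le\cosh a+b\sinh a+b^2\cosh a$. Hence
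\begin{equation}\label{eq:taylor}
 L(t+1)-L(t)\le V\,(\lambda(t)-\lambda_0)^\top v+\sum_i\theta_i^2v_i^2\cosh q_i .
\end{equation}
Both terms are bounded through the identity
\begin{equation}\label{eq:key}
 (\lambda-\lambda_0)^\top v=\Gamma_t(\lambda)-c+d_{\omega(t)}(\lambda)-d_{\omega(t)}(\lambda_0).
\end{equation}

\emph{First term.} The choice of $x(t)$ and $\tilde y(t)$, with \eqref{eq:d1}, gives
\[
 \Gamma_t(\lambda(t))=0.1\,\phi(y_0,\lambda(t))\le\eta/5+D(\lambda(t))/2 .
\]
Also $D(\lambda_0)\le2\eta$ by \eqref{eq:nest}. Let $z_i=\theta_i\sinh(q_i)/V$. Then \eqref{eq:key} and \eqref{eq:d2} give
\[
 \E[(\lambda(t)-\lambda_0)^\top v\mid Z]\le-\bar c+2.2\eta-\tfrac12D(\lambda(t))\le-\bar c+2.5\eta-\frac{4\eta}R\norm z_1 .
\]
Since $|\sinh a|\ge\cosh a-1$, we have $V\norm z_1\ge R(V-V_0)$. The first term of \eqref{eq:taylor} therefore has conditional mean at most $4\eta V_0-V(\bar c+1.5\eta)$.

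\emph{Second term.} Let $\xi_i^\pm=d_{\omega(t)}(\lambda_0\pm e_i)-d_{\omega(t)}(\lambda_0)$. Identity \eqref{eq:key} at $\lambda_0\pm e_i$, with $\Gamma_t\ge0$, gives $\pm v_i\ge\xi_i^\pm-c$. So $|v_i|\le c+\max_\pm|\xi_i^\pm|$. Multiplying by $|v_i|$ gives
\[
 v_i^2\le3\norm{e_i}c+\tfrac12v_i^2+\tfrac12\max_\pm(\xi_i^\pm)^2,
\]
and thus $v_i^2\le6\norm{e_i}c+(\xi_i^+)^2+(\xi_i^-)^2$. By \eqref{eq:d3}, $R\theta_i\E[v_i^2\mid Z]\le(\bar c+\eta)/2$. The second term therefore has conditional mean at most $V(\bar c+\eta)/2$. Adding the two bounds completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:queue}
For all $t_0\ge N$ and $T\ge0$,
\[
 \Prob\Big[Z(t_0)\notin\frac N{400I}\,\U\Big]\le N^{-2},\qquad
 \sum_{t=t_0}^{t_0+T-1}\E[c(t)]\le\eta\,(6T+N).
\]
\end{lemma}
\begin{IEEEproof}
Let $\theta=\min_i\theta_i$. Since $V(t)\ge\theta L(t)/R$, Lemma~\ref{lem:drift} gives
\[
 \E[L(t+1)]\le(1-\eta\theta/R)\,\E[L(t)]+4\eta V_0 .
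\]
Here $\eta\theta/R\le1$ by \eqref{eq:d4}, and $L(N)=I\le RV_0/\theta$. Induction and \eqref{eq:d4} give
\begin{equation}\label{eq:EL}
 \E[L(t)]\le4RV_0/\theta\le4IN^2\qquad\text{for all }t\ge N .
\end{equation}

If $Z(t_0)\notin\frac N{400I}\U$, some $i$ has $|e_i^\top Z(t_0)|\ge r_iN/(400I^{3/2})$. Then $|q_i(t_0)|\ge C_0\log(N)/512000\ge5\log N$, and so $L(t_0)\ge N^5/2$. By Markov's inequality this has probability at most $8IN^{-3}$. A successful design has $H_N\ge4$ and hence $N\ge8I$. This proves the first bound.

Since $V(t)\ge V_0$, Lemma~\ref{lem:drift} also gives $\E[L(t+1)-L(t)]\le V_0(3\eta-\E[c(t)]/2)$. Sum over $t$ and use \eqref{eq:EL} to get $\sum\E[c(t)]\le6\eta T+8R/\theta$. Finally, $8R/\theta\le320IR^2H_N\eta\le\eta N$.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
The algorithm with parameter $N$ satisfies
\[
 \err(t_0,T)\le\epsilon(N)\qquad\text{for all }t_0\ge N\text{ and }T\ge N .
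\]
Moreover, there is an absolute constant $C$ such that $\epsilon(N)\le\epsilon$ whenever $\epsilon\in(0,\frac12]$ and $N\ge CI^4\tau(\epsilon)\log(I/\epsilon)$.
\end{theorem}
\begin{IEEEproof}
Assume $\epsilon(N)<2$, and condition on first $N$ states for which $\G_N$ holds. Lemma~\ref{lem:design} gives $\eta\le\epsilon(N)/10$. Summing the queue updates gives
\[
 \bar x(t_0,T)=\frac{0.9}T\sum_{t=t_0}^{t_0+T-1}\tilde y(t)+0.1\,(y_0+u),\qquad u=\frac{10}T\,[Z(t_0+T)-Z(t_0)].
\]
By Lemma~\ref{lem:queue}, $u\in\U$ with probability at least $1-2N^{-2}$. In that case $y_0+u\in\hat\Tol_\eta$, and convexity gives
\[
 \phi(\bar x,\lambda_0)\le\frac{0.9}T\sum_t\phi(\tilde y(t),\lambda_0)+0.2\eta .
\]
In every case $\phi(\bar x,\lambda_0)\le9$, because $\phi(\cdot,\lambda_0)$ is $3$-Lipschitz and vanishes somewhere in $\Y$. Identity \eqref{eq:err} holds conditionally with $\lambda=\lambda_0$. By \eqref{eq:Gamma} and Lemma~\ref{lem:queue}, the conditional error is at most
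\[
 \frac1T\sum_t\E[c(t)]+0.2\eta+18N^{-2}\le7.2\eta+18N^{-2}.
\]
The complement of $\G_N$ adds at most $2N^{-2}$. So $\err(t_0,T)\le0.72\,\epsilon(N)+20N^{-2}\le\epsilon(N)$.

For the last claim, let $A=C_0C_1I^4\tau(\epsilon)$. If $N\ge2A\log A$, then $N\ge A\log N$, and so $\epsilon(N)\le\epsilon$. Lemma~\ref{lem:basic}(c) gives $\log A=O(\log(I/\epsilon))$.
\end{IEEEproof}

Theorem~\ref{thm:upper} gives the right side of \eqref{eq:main}, with a transient phase of the same length. In a fixed dimension, knowing the distribution and the whole future therefore shortens the convergence time by at most a factor $O(\log(1/\epsilon))$, above the floor $1/\epsilon$.

\section{Staggered Restarts}\label{sec:restart}

The parameter $N$ and the discarded slots can both be removed. Let $N_k=4096^k$ for $k\ge1$. The \emph{staggered algorithm} acts arbitrarily before slot $N_1$. At slot $N_k$ it runs the design step on all states seen so far and resets the queue. It then follows Algorithm~\ref{alg:main} with parameter $N_k$ until slot $N_{k+1}$.

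Theorem~\ref{thm:upper} covers each completed frame. The current frame may be too short to absorb its own backlog. The next lemma shows that the room reserved in the previous frame absorbs it.

\begin{lemma}\label{lem:two}
Let $k\ge2$, $N'=N_{k-1}$, $N=N_k$, and $N\le T\le N_{k+1}$. The staggered algorithm satisfies $\err(N',T-N')\le\epsilon(N')$.
\end{lemma}
\begin{IEEEproof}
Assume $\epsilon\triangleq\epsilon(N')<2$ and put $n=T-N'$. Primes mark objects of the earlier frame.

Suppose $\G_{N'}$ and $\G_N$ hold. The earlier design succeeds with $\eta'\le\epsilon/10$. Since $H_N\ge2048H_{N'}$, two uses of \eqref{eq:tautau} give
\[
 \tau(\eta'/2)\le42H_{N'}\le H_N,\qquad \hat\tau(\eta'/4)\le42^2H_{N'}\le H_N .
\]
So the later design succeeds with $\eta\le\eta'/4$. By \eqref{eq:nest},
\[
 \lambda_0\in\A_{2\eta}\subseteq\A_{\eta'/2}\subseteq\hat\A'_{\eta'}\subseteq\A_{2\eta'} .
\]
By \eqref{eq:d1}, $\phi\le10\eta'$ on $\hat\Tol_\eta\times\hat\A'_{\eta'}$. Lemma~\ref{lem:scale}(b) gives $\hat w_\eta\le10\hat w'_{\eta'}$. Comparing support functions in \eqref{eq:john} yields $\U\subseteq10I\,\U'$.

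Let $Z'$ be the final backlog of the earlier frame, and let $Z$ be the backlog of the later frame at slot $T$. Let $\mathcal O$ be the event that $\G_{N'}$ and $\G_N$ hold, $Z'\in\frac{N'}{400I}\U'$, and $Z\in\frac N{400I}\U$. By Lemmas~\ref{lem:conc} and~\ref{lem:queue}, $\Prob[\mathcal O^c]\le4/N'^2$. The point $y_0'$ has total weight $a=0.1(N-N')\ge N/20$ in $\sum_ty(t)$, where sums run over $N'\le t<T$. On $\mathcal O$, both $Z'/a$ and $Z/a$ lie in $\frac12\U'$. Put $u=(Z'+Z)/a\in\U'$. By \eqref{eq:affine} and Lemma~\ref{lem:basic}(b),
\[
 F(y_0'+u)-F(y_0')\le\lambda_0'^\top u+2\eta',\qquad(\lambda_0'-\lambda_0)^\top Z\le4a\eta' .
\]
Let $\mu(t)$ be the vector $\lambda_0'$ or $\lambda_0$ in force at slot $t$, or $0$ after a failed design. Since $\sum_tx(t)=\sum_ty(t)+au$, convexity gives, on $\mathcal O$,
\begin{align*}
 nF(\bar x(N',n))&\le\sum_tp(t)+a\,[F(y_0'+u)-F(y_0')]\\
 &\le\sum_tp(t)+\lambda_0'^\top Z'+\lambda_0^\top Z+6a\eta'\\
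 &=\sum_t\big[c(t)+d_{\omega(t)}(\mu(t))\big]+6a\eta' .
\end{align*}

It remains to take expectations. The reduced costs are nonnegative. Applying Lemma~\ref{lem:queue} in each frame, conditionally on the states before that frame, gives
\[
 \E\Big[\mathbf 1_{\mathcal O}\sum_tc(t)\Big]\le\frac\epsilon{10}\,(6n+N'+N)\le0.9\,\epsilon n .
\]
The vector $\mu(t)\in2\B$ depends only on earlier states. So $d_{\omega(t)}(\mu(t))-F^\opt$ has nonpositive mean and absolute value at most $9$. Its product with $\mathbf 1_{\mathcal O}$ thus has mean at most $9\Prob[\mathcal O^c]$. Off $\mathcal O$, the error is at most $2$. Finally, $6a\eta'\le0.06\,\epsilon n$. Altogether $\err(N',n)\le0.96\epsilon+44/N'^2\le\epsilon$.
\end{IEEEproof}

\begin{theorem}\label{thm:restart}
There is an absolute constant $C$ such that the staggered algorithm satisfies, for all $T\ge2$,
\begin{equation}\label{eq:zero}
 \err(0,T)\le\frac CT\Big[1+\sum_{k:\,N_k<T}N_k\,\epsilon(N_k)\Big].
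\end{equation}
Moreover, let $\rho\ge1$ be a nondecreasing function, and suppose that some policy has $\err(0,T)\le\rho(T)/T$ for all $T\ge1$. Then the staggered algorithm satisfies
\[
 \err(0,T)\le CI^4\log^2(T)\,\rho(T)/T\qquad\text{for all }T\ge2 .
\]
\end{theorem}
\begin{IEEEproof}
If $T\le N_2$, then \eqref{eq:zero} follows from $\err\le2$. Otherwise let $N_k<T\le N_{k+1}$. Split the slots into the first $N_1$, the completed frames $1,\dots,k-2$, and the interval from $N_{k-1}$ to $T-1$. Convexity of $F$, Theorem~\ref{thm:upper}, and Lemma~\ref{lem:two} give
\[
 T\err(0,T)\le2N_1+\sum_{j=1}^{k-2}N_{j+1}\epsilon(N_j)+N_{k+1}\epsilon(N_{k-1}).
\]
This proves \eqref{eq:zero}.

For the second claim, fix $N\ge2$ and put $n=\lfloor H_N/C_1^2\rfloor$. Suppose first that $n\ge2\rho(N)$, and let $\epsilon=\rho(N)/n\le1/2$. The given policy has error at most $\epsilon$ at all lengths from $n$ to $2n$, and $n\ge1/\epsilon$. Theorem~\ref{thm:lower} gives $\tau(\epsilon)\le C_1n\le H_N/C_1$, so $\epsilon(N)\le\rho(N)/n$. If instead $n<2\rho(N)$, use $\epsilon(N)\le2$. In both cases $\epsilon(N)\le6\rho(N)/(n+1)$. Hence $N\epsilon(N)=O(I^4\rho(N)\log N)$, and the sum in \eqref{eq:zero} has $O(\log T)$ terms.
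\end{IEEEproof}

The competing policy in Theorem~\ref{thm:restart} may be built for the instance and may see the future. The staggered algorithm is given only $F$.

\section{Evaluation of the Characteristic Time}\label{sec:examples}

\subsection{Variance form}

Write $x^\ast=\sum_\omega\pi_\omega x_\omega^\ast$ with $x_\omega^\ast\in\conv(\X_\omega)$. Let $\sigma(h)$ be the standard deviation of $h^\top x_\omega^\ast$ under $\pi$. It is a seminorm, and $\sigma(h)\le\norm h$.

\begin{lemma}\label{lem:var}
Replacing $m(\lambda,\lambda')$ by $\sigma(\lambda-\lambda')^2$ in \eqref{eq:tau} changes $\tau(\epsilon)$ by a factor of at most $31$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda,\lambda'\in\A_\epsilon$, $h=\lambda-\lambda'$, and $\zeta_\omega=h^\top(x_\omega^\ast-x^\ast)-[d_\omega(\lambda)-d_\omega(\lambda')]$. By \eqref{eq:gap}, $\zeta$ is the difference of two nonnegative variables with means $D(\lambda)$ and $D(\lambda')$. So $\E|\zeta|\le2\epsilon$. Since $|\zeta|\le5\norm h$, we get $\E\zeta^2\le10\epsilon\norm h\le15w_\epsilon(h)$. Each of $m$ and $\sigma(h)^2$ is therefore at most twice the other plus $30w_\epsilon(h)$.
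\end{IEEEproof}

This form identifies the condition that replaces the uniqueness assumption of \cite{SN}. Let $\A_0$ be the set of maximizers of $d$, and let $\delta_\epsilon=\max_{\lambda\in\A_\epsilon}\operatorname{dist}(\lambda,\A_0)$.

\begin{corollary}\label{cor:unique}
If $\sigma(\lambda-\lambda')>0$ for some $\lambda,\lambda'\in\A_0$, then $\tau(\epsilon)=\Theta(1/\epsilon^2)$. Otherwise
\[
 \tau(\epsilon)\le31\,(1/\epsilon+3\delta_\epsilon/\epsilon^2)=o(1/\epsilon^2).
\]
\end{corollary}
\begin{IEEEproof}
The first claim follows from Lemma~\ref{lem:var} and Lemma~\ref{lem:basic}(b),(c). In the second case, every $h\in\A_\epsilon-\A_\epsilon$ has $\sigma(h)\le2\delta_\epsilon$. Hence $\sigma(h)^2\le2\delta_\epsilon\norm h\le3\delta_\epsilon w_\epsilon(h)/\epsilon$. Compactness gives $\delta_\epsilon\to0$.
\end{IEEEproof}

In the second case, linear growth of $D$ away from $\A_0$ gives $\tau=O(1/\epsilon)$, and quadratic growth gives $\tau=O(1/\epsilon^{1.5})$. These are the two rates of \cite{SN}. In the first case no policy improves on $1/\epsilon^2$.

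\subsection{A family of examples}

Let $1\le q\le p$, and let $\omega=\pm\frac14$ with equal probabilities. Take
\[
 \X_\omega=\{(\omega+u,\,|u|^p):|u|\le\tfrac12\},\qquad F(x)=\kappa\,(|x_1|^q+x_2),
\]
where $\kappa\in(0,1]$ makes $F$ $1$-Lipschitz on $\Y$. A correction $u$ costs $|u|^p$, and a residual imbalance $x_1$ costs $|x_1|^q$. Here $x^\ast=0$, $\lambda^\ast=(0,\kappa)$, and $\sigma(h)=|h_1|/4$. For $\lambda=\kappa(\alpha,1+\beta)$,
\[
 D(\lambda)/\kappa=\max_{\norm y\le2}\big[\alpha y_1+\beta y_2-|y_1|^q\big]+\max_{|u|\le1/2}\big[-\alpha u-(1+\beta)|u|^p\big].
\]
Let $\epsilon$ be small, and let constants depend on $p$ and $q$. Both maxima are nonnegative. Testing $y=(0,\pm2)$ and $u=\pm\epsilon^{1/p}$ shows that $\beta=O(\epsilon)$ and $\alpha=O(\epsilon^{1-1/p})$ on $\A_\epsilon$. Conversely, Young's inequality shows that $\A_\epsilon$ contains the points with $\beta=0$ and $|\alpha|\le\frac12\epsilon^{1-1/p}$.

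Since $\phi(y,\lambda^\ast)=\kappa|y_1|^q$, all points of $\Tol_\epsilon$ have $y_1=O(\epsilon^{1/q})$. By \eqref{eq:affine} and \eqref{eq:star}, $\Tol_\epsilon$ contains $(y_1,0)$ whenever $|y_1|$ is at most a small constant times $\epsilon^{1/q}$. Lemma~\ref{lem:var} now gives
\[
 \tau(\epsilon)=\Theta\big(\epsilon^{-\max\{1,\;1/p+1/q\}}\big).
\]

For $p=2$, the multiplier is unique and $D$ grows quadratically in $\alpha$, whatever the value of $q\in[1,2]$. At $q=1$, Theorem~\ref{thm:lower} shows that no policy improves on the bound $O(1/\epsilon^{1.5})$ of \cite{SN}. As $q$ increases to $2$, the optimal exponent falls continuously to $1$, while the dual growth order stays the same. The tolerance set accounts for the difference.

\subsection{The gap between the two bounds}

No upper bound in terms of $\tau$ with an absolute constant can omit the logarithm or all dependence on $I$. Both facts are seen with $\X_\omega=\{\omega\}$, where only one policy exists.

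For the logarithm, let $I=1$, let $\omega=\pm1$ with equal probabilities, and let $F(x)=[\,|x|-\delta\,]_+$ with $\delta=\epsilon^{2/3}$. Then $\A_\epsilon\subseteq[-\epsilon/\delta,\epsilon/\delta]$ and $\Tol_\epsilon\supseteq[-\delta,\delta]$, so $\tau(\epsilon)=O(\delta^{-2})$. The standard lower bound on binomial tails gives
\[
 \err(t_0,T)\ge\delta\,\Prob[|\bar x|\ge2\delta]\ge\delta\,e^{-O(1+\delta^2T)} .
\]
Hence $T^\ast(\epsilon)=\Omega(\tau(\epsilon)\log(1/\epsilon))$.

For the dimension, let $\omega$ be uniform on the $2I$ signed coordinate vectors, and let $F(x)=\norm x$. The error is of order $T^{-1/2}$, so $T^\ast(\epsilon)$ is of order $1/\epsilon^2$. But $\sigma(h)^2=\norm h^2/I$, so $\tau(\epsilon)=O(1/(I\epsilon^2))$ for $\epsilon\le1/I$.

\section{Conclusion}

The optimal convergence time of a time-average stochastic optimization problem is governed by the noise between its near-optimal multipliers, divided by the width of its tolerance set. The resulting formula bounds every policy from below, including policies that see the future. A causal algorithm that does not know the distribution attains it within a factor $O(I^4\log(I/\epsilon))$. Two questions remain. The right power of the dimension lies between $1$ and $4$. Also, the results count slots, and the arithmetic cost of the design step, which runs $O(\log T)$ times in $T$ slots, is not analyzed here.

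\section*{Appendix}

The proof of Lemma~\ref{lem:conc} uses Bernstein's inequality \cite{BLM} in the following form. Let $Y_1,\dots,Y_N$ be i.i.d.\ with variance at most $v$ and $|Y_1-\E Y_1|\le B$. With probability at least $1-2e^{-s}$, their average is within $\sqrt{2vs/N}+Bs/(3N)$ of $\E Y_1$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:conc}]
Take a $1/N$-net of $2\B$, contained in $2\B$, with at most $(5N)^I$ points. Put $s=\log(4N^2(5N)^{2I})$, so that $1\le s=O(I\log N)$. For net points $\mu,\mu'$, let $\xi=d_\omega(\mu)-d_\omega(\mu')$ and $b=3\norm{\mu-\mu'}\le12$. Then $|\xi|\le b$, the variance of $\xi$ is at most $m(\mu,\mu')$, and the variance of $\xi^2$ is at most $b^2m(\mu,\mu')$. Apply Bernstein's inequality to $\xi$ and $\xi^2$, and take a union bound. With probability at least $1-N^{-2}$, all net pairs satisfy
\begin{equation}\label{eq:net}
 |\hat\E\xi-\E\xi|\le\sqrt{2ms/N}+8s/N,\qquad|\hat m-m|\le m/2+2b^2s/N .
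\end{equation}
In particular, $\max\{m,\hat m\}\le2\min\{m,\hat m\}+4b^2s/N$ at net pairs.

Now take any $\lambda,\lambda'\in2\B$ and put $h=\lambda-\lambda'$. Moving both points to their nearest net points changes each $d_\omega(\lambda)-d_\omega(\lambda')$ by at most $6/N$. So it changes $\sqrt m$ and $\sqrt{\hat m}$ by at most $6/N$. Hence, at $(\lambda,\lambda')$,
\[
 \sqrt{\max\{m,\hat m\}}\le\sqrt{2\min\{m,\hat m\}}+2b\sqrt{s/N}+15/N .
\]
Squaring gives
\[
 \max\{m,\hat m\}\le4\min\{m,\hat m\}+16b^2s/N+900/N^2 .
\]
If $\norm h\ge1/N$, then $b\le9\norm h$ and $b^2\le108\norm h$. The last two terms are then at most $3000\,s\norm h/N$ in total. If $\norm h<1/N$, then $m$ and $\hat m$ are both at most $9\norm h^2\le9\norm h/N$. So \eqref{eq:c2} holds with $3000s/N$ in place of $\gamma_N$.

By \eqref{eq:net}, the left side of \eqref{eq:c1} is at most
\[
 \sqrt{2s/N}\,\big(\sqrt{m(\lambda,\lambda')}+6/N\big)+8s/N+12/N .
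\]
The bound just proved gives $m\le4\min\{m,\hat m\}+12000\,s/N$. Substituting it yields \eqref{eq:c1} once $C_2$ is large enough.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Neely:SNO}
M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{SN}
S.~Supittayapornpong and M.~J. Neely, ``Time-average stochastic optimization with non-convex decision set and its convergence,'' arXiv:1412.4509, 2014.

\bibitem{Neely:Simple}
M.~J. Neely, ``A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs,'' arXiv:1412.0791, 2014.

\bibitem{Neely:Energy}
M.~J. Neely, ``Energy-aware wireless scheduling with near optimal backlog and convergence time tradeoffs,'' arXiv:1411.4740, 2014.

\bibitem{Neely:FW}
M.~J. Neely, ``Optimal convergence and adaptation for utility optimal opportunistic scheduling,'' arXiv:1710.01342, 2017.

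\bibitem{Neely:Converse}
M.~J. Neely, ``A converse result on convergence time for opportunistic wireless scheduling,'' arXiv:2001.01031, 2020.

\bibitem{AD}
S.~Agrawal and N.~R. Devanur, ``Fast algorithms for online stochastic convex programming,'' in \emph{Proc. ACM-SIAM SODA}, 2015.

\bibitem{LiYe}
X.~Li and Y.~Ye, ``Online linear programming: Dual convergence, new algorithms, and regret bounds,'' \emph{Operations Research}, vol.~70, no.~5, 2022.

\bibitem{Gao}
W.~Gao, D.~Ge, C.~Sun, C.~Xue, and Y.~Ye, ``Beyond $\mathcal O(\sqrt T)$ regret: Decoupling learning and decision-making in online linear programming,'' arXiv:2501.02761, 2025.

\bibitem{Zhang}
J.~Zhang, ``Online resource allocation with continuous random consumption: Regret under degeneracy,'' arXiv:2607.02196, 2026.

\bibitem{BG}
R.~A. Berry and R.~G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~5, 2002.

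\bibitem{HN}
L.~Huang and M.~J. Neely, ``Delay reduction via Lagrange multipliers in stochastic network optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~4, 2011.

\bibitem{HLH}
L.~Huang, X.~Liu, and X.~Hao, ``The power of online learning in stochastic network optimization,'' arXiv:1404.1592, 2014.

\bibitem{Neely:Tradeoff}
M.~J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless downlinks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~9, 2007.

\bibitem{BJSS}
N.~Bansal, H.~Jiang, S.~Singla, and M.~Sinha, ``Online vector balancing and geometric discrepancy,'' in \emph{Proc. ACM STOC}, 2020.

\bibitem{Sion}
M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, no.~1, 1958.

\bibitem{John}
F.~John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}. Interscience, 1948.

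\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\end{thebibliography}

\end{document}
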